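# The Decidability Boundary of Byzantine Fault-tolerant Synthesis in Fully Connected Synchronous Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when realizability under Byzantine faults is decidable for $n$ deterministic, synchronous, fully connected processes, at most $f<n$ of which are faulty. Messages are unsigned and their size is unrestricted. For each set of faulty processes, the specification gives an LTL formula over the inputs and outputs of the correct processes. We show that realizability is decidable if, and only if, either $n\le 2$, or both $n>3f$ and $f\le 2$. In these cases, every realizable specification has a computable finite-state implementation whose message size depends only on $n$ and on the input and output alphabets. In all other cases, realizability and finite-state realizability are undecidable already for safety specifications. In particular, three faults cause undecidability however many processes there are, even when Byzantine agreement is solvable.

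## 1. Introduction

The first question about the specification of a fault-tolerant system is whether it can be implemented at all. For the Byzantine Generals' Problem, the answer is classical: $n$ generals can agree in the presence of $f$ traitors exactly when $n>3f$, apart from the trivial case $n\le2$ [PSL80, LSP82]. Finkbeiner and Tentrup [FT15] showed that impossibility results of this kind can be found automatically. They attach a formula of linear-time temporal logic (LTL) to each fault scenario and search for a finite set of paths on which every implementation fails. In general, the search need not terminate.

It is natural to ask whether a terminating procedure exists. The undecidability of distributed synthesis [PR90] does not settle this question, because it relies on processes that cannot share what they know. The generals have no such handicap. Any two of them are connected, the designer chooses the messages, and the specification concerns only the inputs and outputs of the loyal generals. If $n>3f$, they can agree within $f+1$ rounds on everything they have observed. One might therefore expect realizability to be decidable whenever $n>3f$.

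In this paper, we show that this is true for at most two faults and false for three or more. We also prove undecidability for $3\le n\le 3f$, and so classify all pairs $(n,f)$ in this setting.

The difficulty comes from *accusations*. A traitor may claim that it was lied to in the previous round. It may quote a message that contains another such claim, and so on back to the start of the run. A loyal recipient must react at once, before agreement can settle the matter, and it cannot dismiss the claim because a loyal general could have made it. Accusations thus form trees of unbounded depth. With three faults, a specification can force the processes to perform equality tests on these trees, which suffices to simulate a Turing machine. With at most two faults and $n>3f$, we show that accusations can be replaced by boundedly many representatives, without delaying any output.

**Related Work.** For fault-free systems whose specifications may mention the communication variables, decidability is characterized by the absence of information forks [FS05]. Specifications restricted to external variables were studied in [GSZ09]. Dimitrova and Finkbeiner [DF09] proved decidability for fully connected architectures and external specifications when faults are *detectable*. Our processes are not told who is faulty. For the same reason, decidability under recurring common knowledge of the state [BM14] does not apply.

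Two recent results are closest to ours. Bollig et al. [BBF+26] consider two processes under an $\omega$-regular message adversary that delivers at least one message per round. They show that synthesis is decidable exactly when consensus is repeatedly solvable in bounded time. Our theorem shows that this equivalence fails for Byzantine faults. Reznik [Rez26] studies one-shot Byzantine tasks with no prescribed deadline. Their solvability is decidable for $n>3f$, and undecidable for certain parameters with a faulty majority, such as $n=5$ and $f=3$. Like ours, that reduction uses cellular automata and lets the implementation report the results of equality tests.

We use several known ideas. Proposition 3.2 is a covering argument in the style of [FLM86]. The encoding of grids by equality tests between cousins in a tree comes from tree automata [STTT01]. The bookkeeping of disputes follows [BH06], and our final game is of the kind used in [BKP11, BBF+26]. Coan [Coa86] reduced the message size of Byzantine protocols at the cost of additional rounds, which an LTL specification need not allow.

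## 2. Fault-tolerant Realizability

**Implementations.** Let $V$ be a set of $n$ processes, and let $0\le f<n$. Each process has finite nonempty input and output alphabets. An *implementation* gives each process a deterministic machine with an initial state. In each round $t=1,2,\dots$, a process sends every process a message determined by its state. It then reads its input and the incoming messages, updates its state, and emits an output determined by the new state. The recipient of a message knows its sender. States and messages may range over infinite sets. If these sets are finite, the implementation is *finite-state*.

In a *run with fault set* $F\subseteq V$, the *correct* processes $V\setminus F$ follow the implementation. Their inputs and the messages from $F$ are arbitrary. Throughout, fault sets have at most $f$ elements. The *trace* of a run is the sequence of inputs and outputs of its correct processes. An implementation $\Pi'$ *refines* $\Pi$ if, for each $F$, every trace of $\Pi'$ with fault set $F$ is a trace of $\Pi$ with fault set $F$.

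**Specifications.** A *specification* $\Phi$ consists of the alphabets and, for each fault set $F$, an LTL formula $\varphi_F$ over the inputs and outputs of $V\setminus F$. An implementation *realizes* $\Phi$ if all its traces with fault set $F$ satisfy $\varphi_F$, for every $F$.

The requirements for the Byzantine Generals and the Firing Squad in [FT15] have this form. Unlike [FT15], we let the implementation choose the message alphabet. We also let an output depend on the current input, which amounts to shifting the outputs by one step.

**Views.** The only *view* of level $0$ owned by $v$ is $v$ itself. A view of level $t+1$ owned by $v$ is a tuple
$$s=(v,\,i,\,(s[u])_{u\in V}),$$
where $i$ is an input of $v$, and the *entry* $s[u]$ is either $\bot$ or a view of level $t$ owned by $u$. We put $\bot[u]=\bot$. Each level has finitely many views.

A *view run* with fault set $F$ assigns a view $s_v^t$ to each $v\notin F$ and each level $t$, such that
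$$s_v^{t+1}[u]=s_u^t\qquad\text{for all }u,v\notin F.$$
We say that $v$ *holds* $s_v^t$. A *strategy* $\pi$ maps each view of positive level to an output of its owner. It defines the implementation in which every process broadcasts its view, reads ill-formed messages as $\bot$, and outputs according to $\pi$.

**Lemma 2.1.** *Every implementation is refined by a strategy.*

*Proof.* We assign states to views. Views of level $0$ and the entry $\bot$ get the initial state. A view $s$ with owner $v$ and input $i$ gets the state that $v$ reaches from the state of $s[v]$, on input $i$ and on the messages sent in the states of the entries $s[u]$. Along a view run, these states form a run with the same fault set. Let $\pi(s)$ be the output of the state of $s$. ∎

The same construction simulates, on views, any algorithm that is started at a later level.

We call $(n,f)$ *tame* if either $n\le2$, or both $n>3f$ and $f\le2$.

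**Theorem 2.2.** *Fix $0\le f<n$.*

1. *If $(n,f)$ is tame, realizability is decidable. For every realizable specification, one can compute a finite-state implementation whose message alphabet depends only on $n$ and on the input and output alphabets.*
2. *Otherwise, realizability and finite-state realizability are both undecidable, even if all $\varphi_F$ are safety formulas.*

Section 3 proves the second part. Sections 4 and 5 prove the first.

## 3. Undecidability

**Computations as Values of Words.** Let $\Sigma=\{\mathsf L,\mathsf R\}$. A word in $\Sigma^+$ is *legal* if it has no factor $\mathsf{RL}$. A function $\delta:Q\times Q\to Q$ with $\Sigma\subseteq Q$ gives each word a value:
$$\mathit{val}(\sigma)=\sigma,\qquad \mathit{val}(\sigma y\sigma')=\delta(\mathit{val}(\sigma y),\mathit{val}(y\sigma'))\qquad(\sigma,\sigma'\in\Sigma,\ y\in\Sigma^*).$$

**Lemma 3.1.** *From a deterministic Turing machine $T$, started on the empty tape, one can compute a finite set $Q\supseteq\Sigma\cup\{0,\mathit{bad},\mathit{void}\}$ and a function $\delta:Q\times Q\to Q\setminus\Sigma$ with the following properties.*

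- *(a) We have $\delta(0,0)=0$. If $p$ or $q$ is $\mathit{void}$, or exactly one of them is in $\Sigma$, then $\delta(p,q)=\mathit{void}$. Illegal words have value $\mathit{void}$.*
- *(b) $T$ rejects if, and only if, some word has value $\mathit{bad}$.*
- *(c) If $T$ accepts, there is an $m\ge2$ such that all legal words of length at least $m$ have value $0$.*

*Proof.* Assume that $T$ erases its tape before accepting. The standard simulation gives a cellular automaton of radius one with quiescent state $0$. Started from $\cdots0\,s\,0\cdots$, it produces $\mathit{bad}$ exactly if $T$ rejects, and it reaches the all-$0$ configuration if $T$ accepts.

Split each step into two steps that read two adjacent cells. The first forms pairs, with $(0,0)$ identified with $0$, and the second applies the rule to two overlapping pairs. Let $\delta$ be the resulting function. Add $\delta(\mathsf L,\mathsf R)=s$ and $\delta(\mathsf L,\mathsf L)=\delta(\mathsf R,\mathsf R)=0$, and let all remaining values be $\mathit{void}$.

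The legal words are the factors of $\cdots\mathsf{LLRR}\cdots$. Hence the values of the legal words of length $k+2$ are exactly the cell contents after $k$ steps. The three properties follow. ∎

A computable family of safety specifications $\Phi_T$ is *faithful* if $\Phi_T$ is unrealizable when $T$ rejects, realizable when $T$ does not reject, and finite-state realizable when $T$ accepts. Accepting and rejecting machines are recursively inseparable. A faithful family therefore makes both realizability problems undecidable.

We describe specifications by lists of requirements. The formula $\varphi_F$ is the conjunction of the requirements that apply when $F$ is the fault set. Processes that are not mentioned have one-letter alphabets.

**Systems without Agreement.** When $3\le n\le3f$, the processes cannot tell their network from an infinite line.

**Proposition 3.2.** *If $3\le n\le3f$, there is a faithful family.*

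*Proof.* Partition $V$ into nonempty groups $V_j$, $j\in\mathbb Z_3$, of size at most $f$. Choose $v_j\in V_j$, with inputs in $\Sigma$ and output $q_j(t)\in Q$ in round $t$. A correct $v_j$ must copy its input in round $1$ and must never output $\mathit{bad}$. If $v_j$ and $v_{j+1}$ are both correct, we require $q_j(t+1)=\delta(q_j(t),q_{j+1}(t))$.

Suppose that $T$ does not reject. Process $v_j$ keeps a word $X_j(t)$, outputs its value, and sends its last letter. The word $X_j(1)$ is its first input. In each later round, it appends the letter received from $v_{j+1}$. If both processes are correct, then $X_j(t+1)=X_j(1)X_{j+1}(t)$, so all requirements hold. If $T$ accepts, it suffices to store the last letter and the legality of the word once its length reaches $m$.

Conversely, take a realizing implementation and any sequence $(\sigma_k)_{k\in\mathbb Z}$ over $\Sigma$. Place a copy of $V_{k\bmod3}$ at each integer $k$, give its chosen process the constant input $\sigma_k$, and connect it to the copies at $k-1$ and $k+1$. Any two adjacent copies form a run in which the third group is faulty. By induction, the chosen process at $k$ outputs $\mathit{val}(\sigma_k\cdots\sigma_{k+t-1})$ in round $t$. Hence no word has value $\mathit{bad}$. ∎

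**Three Faults.** The next construction works for arbitrarily large $n$. We select six *workers*, named by the elements of $\mathbb Z_3\times\{0,1\}$, and define
$$\mathit{left}(g,j)=(g-1,j),\qquad \mathit{right}(g,j)=(g-1,1-j),$$
$$\mathit{mid}(v)=\mathit{right}(\mathit{left}(v))=\mathit{left}(\mathit{right}(v)).$$
A worker $u$ has inputs in $\Sigma\cup\{\mathit{none}\}$. It outputs a value $q_u\in Q$ and a bit $e_u^v$ for each worker $v$. The bit is meant to say that $\mathit{left}(v)$ and $\mathit{right}(v)$ received the same message from $\mathit{mid}(v)$.

For all workers $u,u',v$, we impose the following requirements in every round.

- **(S1)** If $v$ is correct, then $q_v\ne\mathit{bad}$, and $q_v$ equals the input of $v$ whenever that input is in $\Sigma$.
- **(S2)** If $\mathit{left}(v),\mathit{right}(v),u,u'$ are correct, then $e_u^v=e_{u'}^v$.
- **(S3)** If $\mathit{left}(v),\mathit{right}(v),\mathit{mid}(v),u$ are correct, then $e_u^v=1$.
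- **(S4)** If $\mathit{left}(v),\mathit{right}(v),v$ are correct, and in round $t+1$ the input of $v$ is $\mathit{none}$ and $e_v^v=1$, then $q_v(t+1)=\delta(q_{\mathit{left}(v)}(t),q_{\mathit{right}(v)}(t))$.

**Theorem 3.3.** *If $f\ge3$ and $n\ge6$, these specifications form a faithful family.*

*Proof.* We first construct implementations, and then show that every implementation has to compute $\mathit{val}$.

*Implementations.* Suppose that $T$ does not reject. An *item* is a legal word or $\mathit{void}$, where $\mathit{val}(\mathit{void})=\mathit{void}$. Put $(\sigma y)*(y\sigma')=\sigma y\sigma'$ if this word is legal, and let all other products be $\mathit{void}$. If $T$ accepts, we replace all legal words of length at least $m$ by one item $\infty$ of value $0$. We then put $\infty*\infty=\infty$, and let the other products with $\infty$ be $\mathit{void}$. In this case there are finitely many items.

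Worker $v$ stores and broadcasts a triple $(X_v,l_v,r_v)$ of items, initially all $\mathit{void}$. In each round, $l_v$ and $r_v$ become the first components received from $\mathit{left}(v)$ and $\mathit{right}(v)$. The item $X_v$ becomes the input if the input is in $\Sigma$, and $l_v*r_v$ otherwise. The worker outputs $q_v=\mathit{val}(X_v)$. Worker $u$ sets $e_u^v=1$ exactly if the third component received from $\mathit{left}(v)$ equals the second component received from $\mathit{right}(v)$.

Requirements (S1)–(S3) are immediate. For (S4), let $X$ and $X'$ be the items of $\mathit{left}(v)$ and $\mathit{right}(v)$ in round $t$. We need
$$\mathit{val}(X*X')=\delta(\mathit{val}(X),\mathit{val}(X')).$$
If one of the items is $\mathit{void}$ or a single letter, this follows from the definitions and Lemma 3.1. Otherwise both items are products, and $e_v^v=1$ gives $X=x*y$ and $X'=y*z$ with the same $y$. If one of them is $\infty$, then $y=\infty$ or $|y|=m-1$, so both are $\infty$ and the equation holds. In the remaining case, $X=\sigma y$ and $X'=y\sigma'$. Since $y$ is nonempty, $\sigma y\sigma'$ is legal, and the equation holds again.

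*Every implementation computes $\mathit{val}$.* Let a strategy $\pi$ realize the specification. Let $z_u^t$ be the *idle* view that $u$ holds at level $t$ in the fault-free run in which all workers always read $\mathit{none}$. For a worker $v$ and a word $w\in\Sigma^+$, we define a view $J_v(w)$ of level $|w|$.

- $J_v(\sigma)$ is $z_v^1$ with its input replaced by $\sigma$.
- For $w=\sigma y\sigma'$, the view $J_v(w)$ is $z_v^{|w|}$ with the entries for $\mathit{left}(v)$ and $\mathit{right}(v)$ replaced by $J_{\mathit{left}(v)}(\sigma y)$ and $J_{\mathit{right}(v)}(y\sigma')$.

Worker $v$ holds $J_v(w)$ in a run with fault set $\{\mathit{left}(v),\mathit{right}(v)\}$, in which all other correct processes are still idle. We show by induction on $|w|$ that $v$ outputs $q_v=\mathit{val}(w)$ on this view. By (S1), it follows that $T$ does not reject.

For $|w|=1$, the claim is (S1). Let $w=\sigma y\sigma'$ have length $t+1$. Put $c=\mathit{left}(v)$, $d=\mathit{right}(v)$, $b=\mathit{mid}(v)$, and $a=\mathit{left}(c)=\mathit{right}(d)$. If $t=1$, then $v$ holds $J_v(w)$ in a fault-free run, and (S1), (S3) and (S4) prove the claim.

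Let $t\ge2$. Both $J_c(\sigma y)$ and $J_d(y\sigma')$ have the $b$-entry $Y=J_b(y)$. Let $U=V\setminus\{a,c,d\}$. For $S\subseteq U$, define a family $A_S$ of views of level $t$ by
$$A_S[u]=\begin{cases}J_c(\sigma y)&\text{if }u=c,\\ J_d(y\sigma')&\text{if }u=d,\\ z_u^t\text{ with its $b$-entry replaced by }Y&\text{if }u\in S,\\ z_u^t&\text{otherwise.}\end{cases}$$
For a worker $u$, let $e_u(S)$ be the bit $e_u^v$ that $\pi$ outputs on $(u,\mathit{none},A_S)$. Note that $J_v(w)=(v,\mathit{none},A_\emptyset)$.

First, $e_c(U)=1$. To see this, take the fault set $\{a,\mathit{left}(b),\mathit{right}(b)\}$. Let $b$ hold $Y$ at level $t-1$, while the other correct processes are idle. Since $b$ broadcasts $Y$, the faulty processes can arrange that each correct $u$ holds $A_U[u]$ at level $t$, and that $c$ then holds $(c,\mathit{none},A_U)$. As $b,c,d$ are correct, (S3) applies.

Next, let $S\subseteq U$ and $k\in U$, and take the fault set $\{a,b,k\}$. Each $A_S[u]$ differs from $z_u^t$ only in the entries for $a$ and $b$. So there is a run that is idle up to level $t-1$ and in which each correct $u$ holds $A_S[u]$ at level $t$. In the next round, the faulty processes can present $A_S$ to $c$, and either $A_S$ or $A_{S\cup\{k\}}$ to $d$. By (S2),
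$$e_c(S)=e_d(S)=e_d(S\cup\{k\}).$$
This holds for all $S$ and $k$, so $e_c(\emptyset)=e_c(U)=1$.

Finally, take the fault set $\{a,b\}$ and the run in which each correct $u$ holds $A_\emptyset[u]$ at level $t$. Let both $c$ and $v$ receive $A_\emptyset$ in the next round. By (S2), $e_v(\emptyset)=1$. By (S4) and the induction hypothesis, $v$ outputs $\delta(\mathit{val}(\sigma y),\mathit{val}(y\sigma'))=\mathit{val}(w)$. ∎

Every pair that is not tame falls under Proposition 3.2 or Theorem 3.3. This proves Theorem 2.2(2).

## 4. Compressing Accusations

In this section, $f\in\{1,2\}$ and $n>3f$. A quantity is *bounded* if an upper bound for it can be computed from $n$ and the input and output alphabets.

Fix a strategy $\pi$. For each $v$, fix a finite set $S_v$ of views owned by $v$, all these sets being on the same level, and an element $\omega_v\in S_v\cup\{\bot\}$. We count levels from this base and consider only views built over the sets $S_v$. We order these views once, so that "first" denotes a fixed choice.

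Views of levels $1,2,3,4$ are called *reports*, *rows*, *matrices* and *cubes*. An *$\omega$-run* is a view run on levels $0,\dots,4$ in which each correct $v$ starts from $\omega_v$.

A report $x$ is *accusing* if $x[u]\notin\{\omega_u,\bot\}$ for some $u$. The entry $\bot$ is not accusing. The number of non-accusing reports is bounded. A matrix is *sparse* if at most $f$ of its rows have accusing entries, and each row has at most $f$ such entries.

**Lemma 4.1 (Compression).** *There are maps $H$ on matrices and $G$ on cubes, both preserving owner and input, and a set $W$ of boundedly many rows, with the following properties.*

1. *Let $R$ be an $\omega$-run with matrices $M_v$ and cubes $C_v$. There is an $\omega$-run with the same fault set and inputs that ends in the cubes $G(C_v)$. In this run, $\pi$ gives the same outputs as in $R$ on levels $1$ and $2$, and the outputs $\pi(H(M_v))$ on level $3$.*
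2. *If $M$ is sparse, all rows of $H(M)$ are in $W$. If all matrices in a cube $C$ are sparse, then $G(C)$ results from applying $H$ to each of them.*

The matrices $H(M_v)$ need not belong to a common run, because different processes may make incompatible replacements. The map $G$ repairs this one round later, in a way that accounts for the outputs already emitted.

We first construct maps $h$ and $g$ that treat one ordered pair $(a,b)$ of distinct processes. Let $K$ be the set of reports $x$ owned by $a$ such that $x[a]\notin\{\omega_a,\bot\}$ or $x[b]\notin\{\omega_b,\bot\}$. In every $\omega$-run,
$$\text{if $a$ is correct and holds a report in $K$, then $b$ is faulty.}\tag{1}$$

**Types.** A row $r$ is *active* if $r[a]\in K$. An active row is *special* if its owner is not $a$ and $r[b]$ is accusing. The other active rows are *plain*.

The *pattern* of an active row $r$ records its owner, its input and $\pi(r)$. For each $u\ne a$, it also records whether $r[u]$ is accusing and, if not, the entry $r[u]$ itself. For $x\in K$ and a pattern $p$, let $\mathit{can}(x,p)$ be the first row with $a$-entry $x$ and pattern $p$, if there is one.

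The *type* of an active row $r$ with owner $c$ consists of its pattern and a table. The table is indexed by a process $w\notin\{a,b\}$, patterns $(p_u)_{u\notin\{b,c,w\}}$, a process $v$ and an input $i$. Its value is the set of outputs $\pi(M)$, where $M$ ranges over the matrices with owner $v$ and input $i$ that satisfy
$$M[c]=r,\qquad M[u]=\mathit{can}(r[a],p_u)\quad\text{for all }u\notin\{b,c,w\}.$$
The set is empty if one of these rows is undefined.

The *type* of $x\in K$ records its input, $\pi(x)$, the set $\{u\mid x[u]=\omega_u\}$, and the set of types of the rows with $a$-entry $x$. The numbers of patterns and types are bounded.

Let $\hat x$ be the first report in $K$ with the type of $x$. For an active row $r$ with $r[a]=x$, let $\hat r$ be the first row that has $a$-entry $\hat x$ and the type of $r$. Such a row exists because $x$ and $\hat x$ have the same type.

We define three maps on rows. They fix $\bot$ and all inactive rows. On an active row $r$ with $a$-entry $x$ and pattern $p$, they act as follows.

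| | $h_0(r)$ | $h_1(r)$ | $h_2(r)$ |
|---|---|---|---|
| $r$ plain | $r$ | $\mathit{can}(x,p)$ | $\mathit{can}(\hat x,p)$ |
| $r$ special | $r$ | $r$ | $\hat r$ |

Each map preserves owner, input and output. It changes only accusing entries, and replaces them by accusing entries. On active rows, $h_2$ takes boundedly many values.

**Modes.** Let $P=(P[u])_{u\notin\{a,b\}}$ be a family whose members are rows or $\bot$. A process $e\ne a$ is *heavy* in $P$ if, among the $P[u]$ with $u\notin\{a,b,e\}$,

- at least $f$ have an accusing $e$-entry, and
- at least $2f-1$ have an accusing $a$-entry or an accusing $e$-entry.

The *mode* of $P$ is $0$ if some $e\notin\{a,b\}$ is heavy, $1$ if only $b$ is heavy, and $2$ if no process is heavy. The mode of a matrix is the mode of its entries outside $\{a,b\}$. If $M$ has mode $\mu$, let $h(M)$ result from applying $h_\mu$ to every entry of $M$.

**Repairs.** A matrix $M$ is *critical at* $w\notin\{a,b\}$ if its entries $M[u]$, $u\notin\{b,w\}$, are active rows with the same $a$-entry, and exactly one of them is special. Since $n-2>f$, a critical matrix has more than $f$ active rows.

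**Lemma 4.2.** *Let $M$ be critical at $w$ and have mode $\mu$, where $\{\mu,\nu\}=\{1,2\}$. There is a matrix $M'$ with the owner and input of $M$ such that $\pi(M')=\pi(h(M))$ and $M'[u]=h_\nu(M[u])$ for all $u\notin\{b,w\}$.*

*Proof.* Among the rows outside $\{b,w\}$, let $r$ be the special one, and let $p_u$ be the patterns of the others. Apply $h_1$ to these rows and let the entries for $b$ and $w$ vary. The resulting set of outputs is the value of the table of $r$ at $w$, $(p_u)$, and the owner and input of $M$. With $h_2$ in place of $h_1$, we obtain the value of the table of $\hat r$ at the same index. The two sets are equal, and one of them contains $\pi(h(M))$. ∎

For a cube $C$ and $u\notin\{a,b\}$, let $P_C[u]$ be the most frequent value among the $C[v][u]$ with $v\notin\{a,b,u\}$. Ties are broken in a fixed way. Let $\nu$ be the mode of $P_C$. A matrix $M$ in $C$ is *exceptional* if

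- its mode $\mu$ satisfies $\{\mu,\nu\}=\{1,2\}$,
- it differs from $P_C$ at exactly one index $w\notin\{a,b\}$, and
- it is critical at $w$.

The cube $g(C)$ results from replacing each exceptional $M$ by the first $M'$ given by Lemma 4.2, and every other matrix $M$ by $h(M)$.

**Lemma 4.3.** *The maps $h$ and $g$ have property 1 of Lemma 4.1.*

*Proof.* Consider an $\omega$-run with fault set $F$, in which each correct $v$ holds $x_v,r_v,M_v,C_v$.

Suppose first that $a$ is correct and $x_a\notin K$. Then no row $r_u$ is active. Hence $h(M_v)$ still contains all rows $r_u$, and $M_v$ is not critical. The views $x_v,r_v,h(M_v),g(C_v)$ form the required run.

Otherwise, $a$ or $b$ is faulty by (1). So at most $f-1\le1$ processes outside $\{a,b\}$ are faulty. If there is such a process, we call it $w$.

*Step 1: all correct processes obtain the same family $P=P_{C_v}$.* For correct $u\notin\{a,b\}$, at most $f-1$ of the $n-3>2(f-1)$ votes differ from $r_u$. Thus $P_{C_v}[u]=r_u$. For $u=w$, all votes are taken from matrices of correct processes, so they do not depend on $v$. Let $\nu$ be the mode of $P$.

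*Step 2: if $M_v$ does not have mode $\nu$, it is exceptional.* Call a family a *version* if it has the entry $r_u$ for every correct $u\notin\{a,b\}$. Both $P$ and the restriction of each $M_v$ are versions. Two versions can differ only at $w$. In every version,
$$\text{a correct process $e\ne a$ is heavy if, and only if, $x_e$ is accusing.}\tag{2}$$
Indeed, if $x_e$ is accusing, it occurs in at least $n-3-(f-1)\ge2f-1\ge f$ of the counted rows. If it is not accusing, at most $f-1$ counted rows have an accusing $e$-entry.

Whether $w$ is heavy does not depend on the version either, because its own row is not counted. Hence two versions can have different modes only if $F=\{b,w\}$, and then the modes are $1$ and $2$.

In that case $f=2$, process $a$ is correct, and $x_a\in K$. All rows of correct processes are active with $a$-entry $x_a$. The second condition for heaviness therefore holds, and $b$ is heavy exactly when at least two counted rows have an accusing $b$-entry. Since the answer depends on the entry for $w$, exactly one correct process outside $\{a,b\}$ has such a row. Thus every $M_v$ is critical at $w$, which proves the claim.

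*Step 3: the new run.* By Step 1, $g$ replaces $M_v$ by the same matrix $M_v'$ in the cubes of all correct processes. By Step 2 and Lemma 4.2,
$$\pi(M_v')=\pi(h(M_v)),\qquad M_v'[u]=h_\nu(r_u)\quad\text{for all }u,v\notin F.$$
It remains to check that the rows $h_\nu(r_u)$ agree on the report of each correct process.

For $\nu=0$, nothing changes. For $\nu\in\{1,2\}$, the reports of correct processes outside $\{a,b\}$ are not accusing by (2), so they are preserved.

Let $\nu=1$. The $a$-entries are preserved. If $b$ is correct, then $a$ is faulty. Every plain row of a correct process then has a non-accusing $b$-entry, so the $b$-entries are preserved as well.

Let $\nu=2$. If $b$ is correct, its report is not accusing by (2), and it is preserved. If $a$ is correct, then $x_a$ is replaced by $\hat x_a$ in every row of a correct process. The report $\hat x_a$ has the same input and output as $x_a$, and $\hat x_a[u]=\omega_u$ for all correct $u$.

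In each case we obtain an $\omega$-run with the required inputs and outputs. ∎

*Proof of Lemma 4.1.* Enumerate the $k=n(n-1)$ pairs $(a,b)$, and put $\pi_0=\pi$. Construct $h^{(j)}$ and $g^{(j)}$ for the $j$-th pair and the strategy $\pi_{j-1}$. Let $\pi_j$ be $\pi_{j-1}\circ h^{(j)}$ on matrices and $\pi$ elsewhere. Define
$$H=h^{(1)}\circ\dots\circ h^{(k)},\qquad G=g^{(1)}\circ\dots\circ g^{(k)}.$$
By Lemma 4.3, $g^{(j)}$ turns an $\omega$-run into an $\omega$-run whose outputs under $\pi_{j-1}$, on levels $1$ to $3$, are the former outputs under $\pi_j$. Applying this for $j=k,\dots,1$ gives property 1, since $\pi_k=\pi\circ H$ on matrices.

For property 2, fix a pair $(a,b)$ and a sparse matrix. The matrix is not critical. If it has an active row, its mode is $2$. For $f=2$, this holds because fewer than three rows have accusing entries. For $f=1$, it holds because the only accusing entry is an $a$-entry. So on sparse matrices, $h$ applies $h_2$ to each row and preserves sparseness, and $g$ makes no repairs.

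Now follow one row through the $k$ maps. If it has no accusing entry, it never changes, and there are boundedly many such rows. Otherwise it is active in at least one step, since every accusing report belongs to $K$ for some pair. After the last such step, it is one of the boundedly many values of that step's map $h_2$. Let $W$ consist of all these rows. ∎

## 5. Decidability

We divide time into *epochs* of seven rounds. An implementation has *width* $N$ if, in every run and at the start of every epoch, the state of each correct process is a pair $(\theta,j)$ with $j\in\{1,\dots,N\}$, and all correct processes have the same *tag* $\theta$. There may be infinitely many tags.

**Theorem 5.1.** *Let $(n,f)$ be tame. From $n$ and the input and output alphabets, one can compute an $N$ such that every implementation is refined by an implementation of width $N$.*

The cases $f=0$ and $n\le2$ are simple. Each process broadcasts its previous input, and simulates the fault-free run on its own inputs and those reported to it. This is a refinement: if one of two processes is faulty, the other sees a possible behavior of a correct partner. The tag is the history of reported inputs, including the process's own, and $j$ encodes the current input.

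For the remaining cases, let $f\in\{1,2\}$ and $n>3f$. By Lemma 2.1, it suffices to refine a strategy $\pi$. We use *interactive consistency* [PSL80]: if $n>3f$, there is a deterministic algorithm of $f+1$ rounds after which all correct processes have the same vector of values, and the component of each correct process is its initial value.

**The Construction.** At the start of an epoch, each process has a tag $\theta$ and a *stored view*. The tag determines a set $D\subseteq V\times V$ of *disputes*. Initially, the tag and $D$ are empty, and the stored views have level $0$. We maintain the following invariant.

> The correct processes have the same tag. No pair in $D$ has both components correct. The stored views end a view run, with the actual fault set, on which $\pi$ produces the trace so far.

The construction is by induction on rounds. A *$\theta$-run* is a run of the new implementation that enters the epoch with tag $\theta$. Let $S_v$ be the set of views that a correct $v$ stores at this point in some $\theta$-run. As in Section 4, we count levels from these sets.

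*Filtering.* During the epoch, the processes broadcast views built over the sets $S_v$, starting from their stored views. After assembling a view $s$, process $v$ replaces $s[u]$ by $\bot$, unless there is a $\theta$-run in which $u$ and $v$ are both correct and $v$ assembles the same $s$. It then holds and broadcasts the filtered view.

Entries of correct processes are never removed, so the filtered views form a view run. They also have the following property.

> **(∗)** If a correct $v$ holds $s$ in a $\theta$-run and $s[u]\ne\bot$, then there is a $\theta$-run in which $u$ and $v$ are correct, $v$ holds $s$, and $u$ holds $s[u]$.

In particular, every subview of a held view is held by a correct process in some $\theta$-run. Moreover, a view held by a correct $v$ has $u$-entry $\bot$ whenever $(u,v)\in D$.

*Agreement.* For $k=0,\dots,4$, the processes simulate interactive consistency on their views of level $k$, as in Lemma 2.1. By level $k+3$, they have a common vector $\omega^k$, where $\omega_u^k$ is the view held by $u$ if $u$ is correct. Ill-formed components are read as $\bot$. In particular, at level $3$ all correct processes know the maps $H$ and $G$ of Lemma 4.1 for $\omega=\omega^0$.

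*Outputs.* For a view $s$ of level at least $4$, let $G(s)$ result from applying $G$ to all its subviews of level $4$. A process holding $s$ outputs $\pi(s)$ on levels $1$ and $2$, $\pi(H(s))$ on level $3$, and $\pi(G(s))$ on levels $4$ to $7$.

*End of the epoch.* At level $7$, the process stores $G(s)$ and takes the tag $(\theta,\omega^0,\dots,\omega^4)$. The new set of disputes is
$$D'=D\cup\{(u,v)\mid \omega_v^k[u]\ne\omega_u^{k-1}\text{ for some }1\le k\le4\}.$$
The epoch is *calm* if $D'=D$.

No pair of correct processes is added to $D$. By Lemma 4.1(1), the images under $G$ of the held cubes end a view run that starts from the stored views. The images of the views of levels $5$ to $7$ continue this run, and $\pi$ produces on it exactly the outputs that were emitted. So the invariant is preserved.

Each epoch extends the view run of the previous epoch. The union of these view runs has the trace of the actual run, and hence the new implementation refines $\pi$.

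**Bounding the Width.** It remains to count the views that can be stored with one tag. We show that, in a calm epoch, filtering removes all matrices that are not sparse. This includes the matrices invented by faulty processes.

**Lemma 5.2.** *In a calm epoch, every matrix that occurs in the level-$7$ view of a correct process is sparse.*

*Proof.* Fix such a view $s_7$. It determines the vectors $\omega^0,\dots,\omega^4$. Calmness, (∗) and the invariant give the following fact for $1\le k\le4$.

> **(∗∗)** If a correct $v$ holds $\omega_v^k$ in any $\theta$-run, then each entry $\omega_v^k[u]$ is $\omega_u^{k-1}$ or $\bot$, and every correct $u$ holds $\omega_u^{k-1}$ in that run.

Consequently, a report $\omega_u^1$ that occurs in $s_7$ is not accusing, and a row $\omega_u^2$ that occurs in $s_7$ has no accusing entry.

Consider a chain of views $s_7,s_6,\dots,s_2$, where $s_k$ has owner $u_k$ and $s_{k-1}=s_k[u_{k-1}]$. For $3\le k\le7$, (∗) gives a $\theta$-run $R_k$ in which $u_k$ and $u_{k-1}$ are correct and hold $s_k$ and $s_{k-1}$.

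Since $n>3f$, some process $p$ is correct in all of $R_7$, $R_6$ and $R_5$. In $R_7$, it holds $\omega_p^4$. Its view of level $4$ is $s_6[p][p]$ in both $R_7$ and $R_6$, and it is $s_5[p]$ in both $R_6$ and $R_5$. So $p$ holds $\omega_p^4$ in $R_5$. We now apply (∗∗) three times.

- In $R_5$, it gives $s_4[u_4]=\omega_{u_4}^3$.
- Thus $u_4$ holds $\omega_{u_4}^3$ in $R_4$. It follows that $s_3[u]=\omega_u^2$ for every $u$ that is correct in $R_4$, including $u_3$.
- Thus $u_3$ holds $\omega_{u_3}^2$ in $R_3$. It follows that $s_2[u]=\omega_u^1$ for every $u$ that is correct in $R_3$.

Hence at most $f$ rows of $s_3$ have accusing entries, and each row $s_2$ of $s_3$ has at most $f$ of them. ∎

*Proof of Theorem 5.1.* The new tag determines $G$, $H$, $W$, and whether the epoch was calm. After a calm epoch, Lemmas 5.2 and 4.1(2) show that all rows in the stored view belong to $W$. The stored view is then a tree of height five over $W\cup\{\bot\}$. So at most $N_0$ views can be stored with this tag, for a bounded $N_0\ge1$.

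After an arbitrary epoch, the stored view is a tree of height seven over the sets $S_v\cup\{\bot\}$. If all $|S_v|\le x$, there are at most $\kappa(x)$ such trees, for a computable increasing function $\kappa$ with $\kappa(x)\ge x$.

Every epoch that is not calm enlarges $D$, so a run has at most $n^2$ such epochs. Let $N$ result from applying $\kappa$ to $N_0$ a total of $n^2$ times. For every tag, each process can store at most $N$ different views, and we number them by $1,\dots,N$. ∎

**The Decision Procedure.** We use the theorem of Büchi and Landweber [BL69]: in a two-player game with finite move alphabets, perfect information and an $\omega$-regular winning condition, the winner and a finite-state winning strategy can be computed.

**Lemma 5.3.** *Given $\Phi$ and $N$, one can either compute a finite-state implementation of $\Phi$, or establish that no implementation of width $N$ realizes $\Phi$. The message alphabet of the computed implementation depends only on $n$, $N$ and the input alphabets.*

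*Proof.* Consider views of levels $0$ to $7$ whose level-$0$ views are the indices $1,\dots,N$. A *segment* is a view run on these levels. Fix as many *colors* as there are views of level $7$. A *plan* assigns an output to each view of positive level, and a color and an index to each view of level $7$. There are finitely many plans and segments.

In each round of the game, the system chooses a plan and the environment chooses a color. A sequence of segments, one for each round and with a common fault set, *follows* the play if the following conditions hold.

- The first segment starts with all indices equal to $1$.
- If a segment has a successor, the plan of its round gives all its final views the color chosen in that round.
- The successor starts from the indices that this plan gives to those final views.

The system wins if two conditions hold. In every finite sequence that follows the play, all final views of the last segment get the same color. For every infinite sequence that follows the play, the trace defined by the plans satisfies $\varphi_F$, where $F$ is its fault set. A Büchi automaton can guess a violating sequence, so the winning condition is effectively $\omega$-regular.

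Suppose that an implementation of width $N$ realizes $\Phi$. We may assume that its initial indices are $1$. The system remembers a tag $\theta$, starting with the initial one. It obtains its plan by simulating the implementation from the states $(\theta,j)$ as in Lemma 2.1, with distinct colors for distinct resulting tags. The color chosen by the environment selects the next tag. Cases that correspond to no run are filled in arbitrarily. Every sequence that follows the play then yields a run of the implementation, so the system wins.

Conversely, suppose that the system has a finite-state winning strategy. Each process runs its own copy of it. During an epoch, the process broadcasts its views and outputs according to the current plan. At the end, it adopts the index of its final view and passes the color of that view to the strategy. By the first winning condition, the copies at correct processes stay identical. By the second, this finite-state implementation realizes $\Phi$. ∎

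*Proof of Theorem 2.2(1).* Apply Lemma 5.3 with the bound $N$ of Theorem 5.1. ∎

The threshold between two and three faults also determines whether messages of bounded size suffice.

**Corollary 5.4.** *Let $n>3f$. Every realizable specification has an implementation with a finite message alphabet if, and only if, $f\le2$. For $f\ge3$, this fails for some safety specification, even if local memory is unbounded.*

*Proof.* For $f\le2$, apply Theorem 2.2(1). Let $f\ge3$, and consider an implementation with a finite message alphabet. After each round, let the processes start interactive consistency on their *records* of that round, consisting of the input and the received messages. Take the results of all completed instances as the tag. A process can recover its state from the tag, its last $f+1$ records, and its states in the pending instances. This gives an implementation of finite width. By Lemma 5.3, its specification is finite-state realizable.

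Suppose that every realizable $\Phi_T$ from Theorem 3.3 had an implementation with a finite message alphabet. Then $\Phi_T$ would be finite-state realizable exactly when $T$ does not reject. By enumerating and model checking finite-state implementations, we could enumerate the machines that do not reject, which is impossible. ∎

## 6. Conclusion

We have classified realizability under Byzantine faults for deterministic, synchronous, fully connected systems with unsigned messages of unrestricted size and LTL specifications over the inputs and outputs of the correct processes. For $n\ge3$, the problem is decidable exactly when $n>3f$ and $f\le2$.

The two halves of the proof locate the threshold. In Theorem 3.3, two traitors supply the data, and a third fault lets us remove the witnesses of an equality one at a time. With only two faults, a dispute between two processes leaves at most one traitor among the others. The resulting disagreement involves a single special row, which Lemma 4.2 repairs.

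It remains open how the boundary moves for incomplete networks and for signed messages. We have also not tried to optimize the bound on the message size.
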